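\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator*{\argmax}{argmax}

\title{\bf Optimal Anomaly Detection by Acceptance Regions for Many Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A set-valued classifier declares an anomaly when an observation lies outside the acceptance regions of all $K$ known classes. We ask how close a classifier with class-specific coverage $1-\gamma$ can come to the best possible detection rate. Suppose the candidate regions have VC dimension $d$, each class has $n$ labeled observations, and a proportion $\pi$ of $m$ unlabeled test observations are anomalies. For $K\ge2$, we show that the minimax loss in detection rate is of order
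\[
\min\Big\{1,\ \frac{(1-\pi)\gamma}{\pi}+\sqrt{\frac{Kd}{m\pi}}+\sqrt{\frac{d+\log K}{n\gamma}}\Big\}
\]
once the two square roots are below $1/\log(e/\pi)$. The first term is caused by label shift and persists with infinite data. The rate is attained, with finite-sample coverage, by solving the usual per-class problems in parallel rounds and reweighting the test data between rounds. Some exchange between classes is necessary. For any method that learns each region from its own class and the test data alone, there is a problem on which it detects at most a fraction $\gamma$ of the anomalies although all of them can be detected. Methods that return a single candidate region per class can need $\log K$ times more test data.
\end{abstract}

\section{Introduction}

A set-valued classifier reports every class that is plausible for an observation. It is built from one acceptance region per class, each of which must contain most of its own class. The standard goal is to minimize the ambiguity, that is, the expected number of reported classes \citep{dumbgen,lei,sadinle}.

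When the test data may contain a new class, the empty prediction set serves as an alarm. \citet{hechtlinger} obtained such classifiers from density level sets. The BCOPS method of \citet{guan} and the Generalized Prediction Set (GPS) of \citet{wq22,wq23} use an unlabeled test sample and aim at the least ambiguity under the test distribution. Ambiguity is a sum over classes, so the problem splits into $K$ Neyman--Pearson problems, each of which compares one class with the test data. This is what allows GPS to treat many classes in parallel.

These methods are also judged by their anomaly detection rate, but their optimality guarantees concern ambiguity. Detection depends on the union of the regions, and the measure of a union does not split over classes. In an online setting, \citet{wq25} added a penalty on nonempty prediction sets and bounded the regret for a hinge surrogate. To our knowledge, it has not been asked how well the detection rate itself can be optimized under class-specific coverage, or whether this can be done one class at a time.

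This article makes four contributions. First, we give a procedure that couples the per-class problems through weights on the test data, and we prove that it has the prescribed coverage at every sample size. Second, we bound its loss in detection rate and prove a lower bound that matches in $K,d,m,n,\gamma$ and $\pi$, apart from a second-order term. The loss has a floor that no amount of data removes, and we find its leading constant when $K$ is large and $\gamma$ is small. Third, we show that in the worst case, learning the regions class by class detects no more anomalies than raising alarms at random. Finally, we show that selecting one candidate region per class, even jointly, costs a factor $\log K$ in the test sample size.

Section~\ref{sec:review} reviews the background, and Section~\ref{sec:method} describes the procedure. The theorems are stated in Section~\ref{sec:theory} and illustrated in Section~\ref{sec:examples}. Section~\ref{sec:conclusion} concludes, and the proofs are in Appendix~\ref{sec:proofs}.

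\section{Preliminaries}\label{sec:review}

We write $[K]=\{1,\dots,K\}$ and $Pg=\int g\,dP$. The letters $c$ and $C$ denote positive absolute constants. Throughout, $K\ge2$, $d\ge1$ and $0<\gamma\le1/4$.

\subsection{Anomaly detection}

Let $P_1,\dots,P_K$ be the distributions of the normal classes on a space $\X$, and let $P_0$ be the distribution of the anomalies. As in \citet{guan} and \citet{wq22}, the test distribution is
\begin{equation}\label{eq:model}
Q=\pi P_0+\sum_{k=1}^K\pi_kP_k,\qquad 0<\pi\le1,\quad \pi_k\ge0,\quad \sum_{k=1}^K\pi_k=1-\pi .
\end{equation}
All distributions and proportions are unknown, and we call a choice of them a \emph{model}. We observe $n$ points from each of $P_1,\dots,P_K$ and $m$ unlabeled points from $Q$, all independent.

With one normal class, \citet{blanchard} showed that Neyman--Pearson classification against the test sample approaches the optimal detection rate. Rates for Neyman--Pearson classification over VC classes were given by \citet{scott} and \citet{kalan}. With several normal classes, (\ref{eq:model}) is known as open set label shift. \citet{garg} and \citet{liu} studied conditions under which the proportions are identifiable. We impose no such condition, and instead measure what the lack of identifiability costs.

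\subsection{Set-valued classification}

Acceptance regions $\C_1,\dots,\C_K$ define the classifier $\phi(x)=\{k:x\in\C_k\}$. Its ambiguity is $\sum_kQ(\C_k)$ and its detection rate is $D(\phi)=P_0(\phi=\emptyset)$. A \emph{procedure} computes a classifier $\hat\phi$ from the data, possibly with randomization. We then write $D(\hat\phi)=\E P_0(\hat\phi=\emptyset)$. The procedure is \emph{valid} if, in every model,
\[
\E P_k(k\notin\hat\phi)\le\gamma\qquad\text{for all }k\in[K].
\]
This is the guarantee provided by class-conditional conformal prediction \citep{vovk}.

For each class, fix a family $\HH_k$ of candidate regions with VC dimension at most $d$. The families may differ, as they do when features are selected for each class. We take them to be countable to avoid questions of measurability. Call $\phi$ \emph{feasible} if $\C_k\in\HH_k\cup\{\X\}$ and $P_k(\C_k)\ge1-\gamma$ for all $k$. Let $D^*$ be the supremum of $D(\phi)$ over feasible $\phi$. The \emph{regret} of a procedure is $D^*-D(\hat\phi)$.

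It is convenient to work with rejections. Let $\G_k$ consist of the indicators of the complements of the sets in $\HH_k\cup\{\X\}$, and let $\bar\G_k$ be its convex hull. Then $0\in\G_k$, and $\G_k$ has VC dimension at most $d+1$. By Dudley's entropy bound \citep[Section~8.3]{vershynin}, there is an absolute constant $c_0\ge1$ such that
\begin{equation}\label{eq:rad}
\E\sup_{g\in\bar\G_k}\sum_{i=1}^N\sigma_ig(z_i)\le c_0\sqrt{dN}
\end{equation}
for all points $z_1,\dots,z_N$, where the $\sigma_i$ are independent uniform signs.

\section{Methodology}\label{sec:method}

We first state the optimization problem, then solve its empirical version by parallel per-class steps, and finally average the solutions over subsamples.

\subsection{Overview of methodology}

The detection rate cannot be estimated directly, because no anomaly is labeled. We can, however, estimate the alarm rate
\[
Q(\phi=\emptyset)=\pi D(\phi)+\sum_{k=1}^K\pi_kP_k(\phi=\emptyset).
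\]
Under the coverage constraints, the last sum lies between $0$ and $(1-\pi)\gamma$. We therefore consider
\begin{equation}\label{eq:joint}
\max_{g_k\in\bar\G_k}\ Q\big(\min_kg_k\big),\qquad\text{s.t. }P_kg_k\le\gamma\ \text{ for }k\in[K].
\end{equation}
For indicator functions, this objective is the one behind the penalty of \citet{wq25}. For fractional $g_k$, it is the alarm rate of the rule that compares all the $g_k(x)$ with one common uniform threshold.

\subsection{Coupling the classes by reweighting}\label{sec:rounds}

Let $S_0$ be a subsample of the test data, and let $S_k$ be a subsample of class $k$. Sums over subsamples count multiplicities. Define
\[
\mathcal F_k=\Big\{g\in\bar\G_k:\sum_{x\in S_k}g(x)\le n\gamma/2\Big\}.
\]
The factor $1/2$ appears because each subsample will contain about half of the data. Fix a number of rounds $T$ and put $\theta=\sqrt{8\log K/T}$. In round $t=1,\dots,T$, compute for every class
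\begin{equation}\label{eq:round}
w_k^t(x)=\frac{\exp\big(-\theta\sum_{t'<t}g_k^{t'}(x)\big)}{\sum_{l=1}^K\exp\big(-\theta\sum_{t'<t}g_l^{t'}(x)\big)},
\qquad
g_k^t\in\argmax_{g\in\mathcal F_k}\sum_{x\in S_0}w_k^t(x)g(x).
\end{equation}
Ties are broken by a fixed rule. The output is $\bar g_k=T^{-1}\sum_tg_k^t$, which lies in $\mathcal F_k$.

The first round has equal weights. It is the empirical GPS problem \citep[equation~(4)]{wq22}, with mixtures of regions allowed. In later rounds, each test point puts its weight on the classes that have accepted it most often, since these classes prevent the alarm. This is the multiplicative weights method of \citet{freund}, run at every test point. The $K$ problems within a round can still be solved in parallel.

\subsection{Averaging over half-samples}\label{sec:average}

Keep each labeled and each unlabeled observation independently with probability $1/2$, and apply (\ref{eq:round}) to the retained data. Repeat this $n$ times independently, and let $v_k$ be the average of the resulting functions $\bar g_k$. Draw $\xi$ uniformly from $[0,1]$ and return the \emph{coupled classifier}
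\begin{equation}\label{eq:final}
\hat\phi(x)=\{k:v_k(x)\le\eta+(1+\eta)\xi\},\qquad \eta=2c_0\sqrt{d/(n\gamma)}.
\end{equation}
The procedure uses no calibration sample and no knowledge of $\pi$ or the $\pi_k$. If ambiguity also matters, one can intersect $\hat\phi$ with a GPS classifier that is valid at level $\gamma'$. The intersection is valid at level $\gamma+\gamma'$, is no more ambiguous than that classifier, and detects at least as much as $\hat\phi$.

The averaging step is a form of bagging \citep{breiman}, whose general stability was studied by \citet{soloff}. We need it because unions of $K$ regions can have VC dimension of order $Kd\log K$ \citep{eisenstat}, so uniform convergence is too weak. Our analysis builds on the leave-one-out arguments of \citet{montasser} and \citet{hanneke} for bagging in realizable robust classification. The latter fix one adversarial perturbation for each omitted point. We fix the class that is least willing to reject it.

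\section{Statistical learning theory}\label{sec:theory}

We begin with coverage.

\begin{theorem}\label{thm:valid}
The coupled classifier (\ref{eq:final}) is valid for all $n,m,T\ge1$.
\end{theorem}

Its detection rate is governed by two quantities,
\[
\beta=\frac{(1-\pi)\gamma}{\pi},\qquad
\rho=\sqrt{\frac{Kd}{m\pi}}+\sqrt{\frac{d+\log K}{n\gamma}} .
\]
Here $\beta$ is the number of false alarms allowed per anomaly. For a feasible $\phi$, the unused part of this allowance is
\[
\beta(\phi)=\frac1\pi\sum_{k=1}^K\pi_k\big\{\gamma-P_k(\phi=\emptyset)\big\}\in[0,\beta].
\]

\begin{theorem}\label{thm:upper}
Suppose $\beta\le1$. For every feasible $\phi$ and every $s\in(0,1]$, the coupled classifier satisfies
\[
D(\phi)-D(\hat\phi)\le\beta(\phi)+s\beta+\frac Cs\Big(\rho+\rho^2\log\frac1\pi\Big)+\frac1\pi\sqrt{\frac{\log K}{2T}} .
\]
\end{theorem}

For a fixed accuracy and a fixed $\pi$, it is enough to run $O(\log K)$ rounds. If an optimal $\phi$ has $\beta(\phi)=0$, the bound can be made arbitrarily small by taking $s$ small and then $n,m,T$ large. The next theorem shows that in general none of the leading terms can be removed.

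\begin{theorem}\label{thm:lower}
Fix $K,d,m,n,\gamma$ and $\pi$. Each of the following statements holds for some choice of families $\HH_k$, of VC dimension at most $d$, on a finite space.
\begin{enumerate}
\item[(1)] Every valid procedure has regret at least $c\min\{1,\beta+\rho\}$ in some model with anomaly proportion $\pi$.
\item[(2)] Every valid procedure has regret at least $(1-1/J)\min\{1,\beta\}$ in some such model, where $J=\min\{K-1,\lfloor1/\gamma\rfloor\}$. This remains true if $P_1,\dots,P_K$, $Q$ and $\pi$ are known.
\end{enumerate}
\end{theorem}

Define the minimax regret by
\[
\mathfrak M=\sup_{\X,\HH_1,\dots,\HH_K}\ \inf_{\text{valid }\hat\phi}\ \sup_{\text{models}}\ \big\{D^*-D(\hat\phi)\big\},
\]
where the families have VC dimension at most $d$ and the models have anomaly proportion $\pi$. Taking $T=\lceil m^2\log K\rceil$ makes the last term in Theorem~\ref{thm:upper} at most $\rho^2$. Since the regret never exceeds one, the three theorems give the following result.

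\begin{corollary}\label{cor:minimax}
We have
\[
c\min\{1,\beta+\rho\}\le\mathfrak M\le C\min\{1,\beta+\rho+\rho^2\log(1/\pi)\}.
\]
In particular, $\mathfrak M\asymp\min\{1,\beta+\rho\}$ whenever $\rho\log(1/\pi)\le2$. As $n,m\to\infty$, every limit point of $\mathfrak M$ lies between $(1-1/J)\min\{1,\beta\}$ and $\min\{1,\beta\}$.
\end{corollary}

Thus a small regret $\varepsilon$ above the floor requires of order $Kd/\varepsilon^2$ anomalies in the test sample. The labeled sample for each class needs to grow only logarithmically in $K$. The floor has no counterpart in the one-class theory of \citet{blanchard}. It arises because an excess of test points in a region can be explained either by anomalies or by a change in the normal proportions. When $J$ is large, the corollary shows that maximizing the alarm rate attains nearly the best possible constant in this floor.

The case $\pi=1$ is of separate interest, since any $Q$ can play the role of $P_0$. It shows that the alarm rate can be maximized at the minimax rate
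\[
\min\big\{1,\sqrt{Kd/m}+\sqrt{(d+\log K)/(n\gamma)}\big\},
\]
with no floor and no restriction on the sample sizes.

We now show that neither the coupling nor the combination of several regions can be dropped. Call a procedure \emph{class-by-class} if, for each $k$ and $x$, the probability that $k\in\hat\phi(x)$ depends on the model only through $(P_k,Q)$. This covers density level sets, BCOPS and GPS, with any learner and with conformal calibration, provided each class is tuned separately. It also covers their population versions, and it allows shared randomness.

\begin{theorem}\label{thm:separate}
Let $L\ge1/\gamma$ be an integer. On a space of $K+L-1$ points there is a finite family of models, with $\pi=(K-1)/(K+L-1)$ and $\pi_1=\dots=\pi_K$, that has the following properties.
\begin{enumerate}
\item[(1)] In each model, some classifier has detection rate $1$ and miscoverage $1/L$ in every class.
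\item[(2)] Every valid class-by-class procedure has detection rate at most $\gamma$ in one of the models, whatever the sample sizes.
\end{enumerate}
\end{theorem}

The rate $\gamma$ can be reached without any data, by returning $\emptyset$ with probability $\gamma$ and $[K]$ otherwise.

Finally, call a procedure \emph{proper} if its region for class $k$ always belongs to $\HH_k\cup\{\X\}$. Joint maximization of the empirical alarm rate over the candidate regions is an example.

\begin{theorem}\label{thm:proper}
There are families $\HH_k$ of VC dimension at most $d$ such that, for all $m,n$ and $\pi$, every proper procedure has regret at least
\[
\frac3{64}\min\Big\{1,\sqrt{\frac{Kd\log K}{m\pi}}\Big\}
\]
in some model with anomaly proportion $\pi$.
\end{theorem}

\section{Examples}\label{sec:examples}

Both examples are analytic. The first shows that the least ambiguous classifier can miss almost all anomalies even when the classes are Gaussian.

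\medskip\noindent\textbf{Example 1:} Let $e_0,\dots,e_K$ be the standard basis of $\mathbb R^{K+1}$, and take
\[
P_0=\mathcal N(0,I),\qquad P_k=\mathcal N\big(a(e_0+e_k),I\big).
\]
The normal classes share one feature, and each has one feature of its own. Fix $a>0$, $\gamma$ and $\pi$, and let the $\pi_k$ be arbitrary. Using the half-space $\{x_0\ge a+\Phi^{-1}(\gamma)\}$ for every class gives coverage $1-\gamma$ and detection rate $\Phi(a+\Phi^{-1}(\gamma))$, where $\Phi$ is the standard normal distribution function. For $a=5$ and $\gamma=5\%$, this rate exceeds $99.9\%$ for every $K$.

In contrast, the detection rate of the least ambiguous classifier tends to zero as $K\to\infty$. To see this, write $p_k$ and $q$ for the densities. By the Neyman--Pearson lemma, the region for class $k$ lies between $\{p_k/q>t_k\}$ and $\{p_k/q\ge t_k\}$, up to null sets, for some $t_k$. We have $p_k/q\le p_k/(\pi p_0)$, and the law of the right side under $P_k$ depends on neither $k$ nor $K$. The coverage constraint therefore forces $t_k\le t$ for a constant $t$. Under $P_0$, the ratio $q/p_0$ has mean one, whereas
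\[
\max_{k\in[K]}p_k/p_0=\exp\big(ax_0+a\max_{k\in[K]}x_k-a^2\big)\longrightarrow\infty
\]
in probability. The detection rate is thus at most $P_0(\max_kp_k/q\le t)$, which tends to zero.

\medskip\noindent\textbf{Example 2:} In Theorem~\ref{thm:separate}, take $\gamma=1\%$, $L=100$ and $K=101$, so that half of the test data are anomalies. Each valid class-by-class procedure detects at most $1\%$ of them in one of the models. Now let every $\HH_k$ contain all sets of $L-1$ points. The classifier $\phi$ in the proof of that theorem is feasible, with $D(\phi)=1$ and $P_k(\phi=\emptyset)=\gamma$. Hence $\beta(\phi)=0$. By Theorem~\ref{thm:upper}, the detection rate of the coupled classifier tends to $100\%$ in all of these models as $n,m,T\to\infty$.

\section{Conclusion}\label{sec:conclusion}

Ambiguity can be minimized one class at a time, but the anomaly detection rate cannot be maximized in that way. Reweighting the test data between parallel rounds and averaging over half-samples attains the minimax regret while keeping finite-sample coverage.

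Several questions remain. Our upper and lower bounds differ by at most a factor of order $\log(1/\pi)$ when $\rho\log(1/\pi)$ is large. Our guarantees are averages over the data, and we have not determined their sharp high-probability versions. The step (\ref{eq:round}) uses the 0-1 loss, so we bound the number of per-class problems and not the cost of solving one. It would also be useful to know the minimax regret when the normal proportions are given, since the construction behind the floor is then unavailable.

\appendix

\section{Proofs}\label{sec:proofs}

We start with two lemmas. Put $\delta=\sqrt{\log K/(2T)}$.

\begin{lemma}\label{lem:rounds}
For any $g_k\in\mathcal F_k$, $k\in[K]$, the output of (\ref{eq:round}) satisfies
\[
\sum_{x\in S_0}\min_k\bar g_k(x)\ge\sum_{x\in S_0}\min_kg_k(x)-|S_0|\delta .
\]
\end{lemma}

\begin{proof}
Exponential weights with $K$ experts, losses in $[0,1]$ and learning rate $\theta$ have regret at most $T\delta$ after $T$ rounds \citep[Theorem~2.2]{cbl}. Hence, for each $x$,
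\[
\frac1T\sum_t\sum_kw_k^t(x)g_k^t(x)\le\min_k\bar g_k(x)+\delta .
\]
In every round, the choice of $g_k^t$ gives
\[
\sum_{x\in S_0}\sum_kw_k^t(x)g_k^t(x)\ge\sum_{x\in S_0}\sum_kw_k^t(x)g_k(x)\ge\sum_{x\in S_0}\min_kg_k(x).
\]
Sum the first inequality over $x\in S_0$ and average the second over $t$.
\end{proof}

\begin{lemma}\label{lem:bag}
Fix $k$ and points $z_1,\dots,z_N$. Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, and let $g$ be a random element of $\bar\G_k$ that may depend on them in any way. Put
\[
u_i=\E[g(z_i)\mid\sigma_i=1],\qquad r_i=\E[g(z_i)\mid\sigma_i=-1].
\]
For a nonrandom set $I\subset[N]$, let $U=\sum_{i\in I}u_i$ and $R=\sum_{i\in I}r_i$. Then, for $s\in(0,1]$,
\begin{align}
|U-R|&\le2c_0\sqrt{d|I|},\label{eq:add}\\
\max\{U-(1+s)R,\ R-(1+s)U\}&\le\frac{9d}{s}\log\Big(e+\frac{e|I|}d\Big).\label{eq:mult}
\end{align}
\end{lemma}

\begin{proof}
We have $u_i=\E[(1+\sigma_i)g(z_i)]$ and $r_i=\E[(1-\sigma_i)g(z_i)]$. Thus $U-R=2\E\sum_{i\in I}\sigma_ig(z_i)$, and (\ref{eq:add}) follows from (\ref{eq:rad}) applied to $\sigma$ and to $-\sigma$.

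Let $t=s/(2+s)$, and let $V\subset\{0,1\}^I$ be the set of restrictions of $\G_k$ to the points indexed by $I$. A linear function on a convex hull is maximized at a vertex, so
\[
U-(1+s)R\le(2+s)\,\E\max_{h\in V}\sum_{i\in I}(\sigma_i-t)h_i .
\]
Since $\cosh(2t)\le e^{2t^2}$, each $h\in V$ satisfies $\E\exp\{2t\sum_i(\sigma_i-t)h_i\}\le1$. By Jensen's inequality, the expected maximum is at most $(\log|V|)/(2t)$. Sauer's lemma gives $\log|V|\le2d\log(e+e|I|/d)$, and $(2+s)/(2t)\le9/(2s)$. This bounds the first term in (\ref{eq:mult}). Replacing $\sigma$ by $-\sigma$ bounds the second.
\end{proof}

We apply Lemma~\ref{lem:bag} through the following leave-one-out construction. Let $\bar v_k=\E[v_k\mid\text{data}]$. Enlarge one of the $K+1$ samples by one independent observation, and call its points $z_1,\dots,z_N$. Give every observation in every sample an independent uniform sign. Run (\ref{eq:round}) on the observations with sign $+1$, leaving the budget $n\gamma/2$ unchanged. Conditionally on the enlarged data, apply Lemma~\ref{lem:bag} with $g=\bar g_k$.

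Given $\sigma_i=-1$, the retained data form a random half-sample of the data without $z_i$. Therefore $r_i$ equals $\bar v_k(z_i)$, where $\bar v_k$ is computed without $z_i$. Those data have the original sample sizes and are independent of $z_i$. The set $I$ may depend on the enlarged data, and in particular on the numbers $r_i$, because these do not depend on the signs.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:valid}:}
\begin{proof}
Enlarge the sample of class $k$, so that $N=n+1$. Since $\bar g_k\in\mathcal F_k$, we always have $\sum_i(1+\sigma_i)\bar g_k(z_i)\le n\gamma$. Hence
\begin{equation}\label{eq:budget}
\sum_{i=1}^{n+1}u_i\le n\gamma .
\end{equation}
Apply (\ref{eq:add}) with $I=\{i:r_i>\eta/2\}$. As the $u_i$ are nonnegative,
\[
\sum_{i=1}^{n+1}(r_i-\eta/2)_+\le n\gamma+2c_0\sqrt{d|I|}-\frac{\eta|I|}2\le n\gamma+\frac{2c_0^2d}\eta .
\]
Taking expectations and dividing by $n+1$ gives $\E P_k(\bar v_k-\eta/2)_+\le\gamma+2c_0^2d/(n\eta)$.

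Given the data, $v_k(x)$ is an average of $n$ independent variables in $[0,1]$, so its variance is at most $1/(4n)$. Using $(y-\eta/2)_+\le y^2/(2\eta)$ with $y=v_k(x)-\bar v_k(x)$, we obtain
\[
\E P_k(v_k-\eta)_+\le\gamma+\frac{2c_0^2d}{n\eta}+\frac1{8n\eta}\le\gamma+\frac{4c_0^2d}{n\eta}=(1+\eta)\gamma .
\]
The probability over $\xi$ that $k\notin\hat\phi(x)$ is $(v_k(x)-\eta)_+/(1+\eta)$, which completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:upper}:}
\begin{proof}
We may assume $\rho\le1$. Since $\beta\le1$, we have $\gamma=\pi\beta+\pi\gamma\le2\pi$. Hence $Kd/m$ and $d/n$ are both at most $2\pi\rho^2$. The function $\ell(y)=y\log(e+e/y)$ is increasing, and
\begin{equation}\label{eq:ell}
\Lambda:=\ell(2\pi\rho^2)\le2\pi\rho^2\log\frac{2e}{\pi\rho^2}\le\pi\Big(6\rho+2\rho^2\log\frac1\pi\Big).
\end{equation}
Let $g_k^*$ be the indicator that $\phi$ rejects class $k$. The alarm rate of $\phi$ is
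\begin{equation}\label{eq:qstar}
q^*:=Q\big(\min_kg_k^*\big)=\pi\{D(\phi)+\beta-\beta(\phi)\}\le2\pi .
\end{equation}

\emph{Step 1: a multiple of $g^*$ is empirically feasible.} Let $\nu=n\gamma/2$ and $N_k=\sum_{x\in S_k}g_k^*(x)$. Put $\tau=\nu/\max\{\nu,N_1,\dots,N_K\}$. Then $\tau g_k^*\in\mathcal F_k$ for every $k$, because $0\in\G_k$. Each $N_k$ is binomial with mean at most $\nu$, so
\[
\E e^{\rho(N_k-\nu)}\le\exp\{\nu(e^\rho-1-\rho)\}\le e^{\nu\rho^2}.
\]
By Jensen's inequality and $\log(K+1)\le d+\log K\le n\gamma\rho^2$,
\begin{equation}\label{eq:tau}
\E(1-\tau)\le\frac1\nu\,\E\max_k(N_k-\nu)_+\le\frac{\log(K+1)}{\nu\rho}+\rho\le3\rho .
\end{equation}

\emph{Step 2: each class is rarely rejected.} Enlarge the sample of class $k$. Use (\ref{eq:mult}) with $I=[n+1]$, followed by (\ref{eq:budget}). Taking expectations gives
\begin{equation}\label{eq:normal}
\E P_k\bar v_k\le(1+s)\gamma+\frac9s\,\ell\Big(\frac d{n+1}\Big)\le(1+s)\gamma+\frac{9\Lambda}s .
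\end{equation}

\emph{Step 3: many retained test points are rejected.} Now enlarge the test sample instead. Call its points $z_1,\dots,z_{m+1}$, and let $y_j\in\{0,\dots,K\}$ be their hidden labels. Let $u_{jk}$ and $r_{jk}$ be the quantities of Lemma~\ref{lem:bag} for $\bar g_k$. For each $j$, choose a class $a(j)$ that minimizes $r_{jk}$. This choice does not depend on the signs. Put $Z=\sum_ju_{j,a(j)}$, and write $\E_\sigma$ for the expectation over all the signs. By Lemma~\ref{lem:rounds},
\[
Z=2\,\E_\sigma\sum_{j:\sigma_j=1}\bar g_{a(j)}(z_j)
\ge2\,\E_\sigma\sum_{j:\sigma_j=1}\min_k\bar g_k(z_j)
\ge2\,\E_\sigma\sum_{j:\sigma_j=1}\Big\{\tau\min_kg_k^*(z_j)-\delta\Big\}.
\]
The variable $\tau$ is independent of the test points and their signs. By (\ref{eq:qstar}) and (\ref{eq:tau}),
\begin{equation}\label{eq:Zlow}
\frac{\E Z}{m+1}\ge q^*-6\pi\rho-\delta .
\end{equation}

\emph{Step 4: passing to omitted test points.} For each $k$, apply (\ref{eq:add}) to the anomalies $\{j:a(j)=k,\ y_j=0\}$. Apply (\ref{eq:mult}) to the normal points $\{j:a(j)=k,\ y_j\ne0\}$. Sum over $k$, using the concavity of the square root and of the logarithm. For a normal point, also use $r_{j,a(j)}\le r_{j,y_j}$. If $M_0$ is the number of anomalies, this gives
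\[
Z\le\sum_{j:y_j=0}\min_kr_{jk}+2c_0\sqrt{KdM_0}+(1+s)\sum_{j:y_j\ne0}r_{j,y_j}+\frac{9Kd}s\log\Big(e+\frac{e(m+1)}{Kd}\Big).
\]
Since $\E M_0=(m+1)\pi$, the leave-one-out identity and (\ref{eq:normal}) yield
\begin{align}
\frac{\E Z}{m+1}&\le\pi\,\E P_0\big(\min_k\bar v_k\big)+2c_0\pi\rho+(1+s)\sum_{k=1}^K\pi_k\,\E P_k\bar v_k+\frac{9\Lambda}s\notag\\
&\le\pi\,\E P_0\big(\min_k\bar v_k\big)+2c_0\pi\rho+(1+3s)\pi\beta+\frac{27\Lambda}s .\label{eq:Zup}
\end{align}
Combining (\ref{eq:qstar}), (\ref{eq:Zlow}) and (\ref{eq:Zup}), we get
\begin{equation}\label{eq:main}
D(\phi)-\E P_0\big(\min_k\bar v_k\big)\le\beta(\phi)+3s\beta+(6+2c_0)\rho+\frac{27\Lambda}{s\pi}+\frac\delta\pi .
\end{equation}

\emph{Step 5: the final threshold.} The probability over $\xi$ that $\hat\phi(x)=\emptyset$ is
\[
\frac{(\min_kv_k(x)-\eta)_+}{1+\eta}\ge\min_kv_k(x)-2\eta .
\]
Given the data, Hoeffding's lemma gives $\E\max_k\{\bar v_k(x)-v_k(x)\}\le\sqrt{\log K/(2n)}\le\rho$. Also $\eta\le2c_0\rho$. Hence $D(\hat\phi)\ge\E P_0(\min_k\bar v_k)-(1+4c_0)\rho$. Insert this and (\ref{eq:ell}) into (\ref{eq:main}), and replace $s$ by $s/3$.
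\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}:}
\begin{proof}
We give one construction for each of the four terms $\beta$, $\sqrt{Kd/(m\pi)}$, $\sqrt{d/(n\gamma)}$ and $\sqrt{\log K/(n\gamma)}$. Statement (1) follows by using the construction for the largest term. Candidate regions are described by the sets that they reject.

Let $f(x)=\PP(\hat\phi(x)=\emptyset\mid\text{data})$. Then $D(\hat\phi)=\E P_0f$, and validity implies $\E P_kf\le\gamma$ for $k\in[K]$. If a statistic $F$ takes values in $[-1,1]$ and two laws $\PP_+,\PP_-$ of the data have total variation distance at most $1/2$, then
\begin{equation}\label{eq:tv}
\tfrac12(\E_+F-\E_-F)\le\tfrac12 .
\end{equation}
We use the standard bounds $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. Parts (b) and (c) follow Assouad's method \citep[Chapter~2]{tsybakov}.

\emph{(a) The floor.} Suppose first that $K\ge3$, so that $J\ge2$. Let $\X=[J]\cup\{o,\star\}$. The rejected sets for every class are the sets $\{j,\star\}$ with $j\in[J]$, a family of VC dimension one. For $k\in[K]$ and $j\in[J]$, let $P_k(j)=\gamma\mathbf 1\{j\ne k\}$, with the remaining mass at $o$. Put $b=\min\{1,\beta\}$. In model $i\in[J]$, take
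\[
P_0(i)=b,\quad P_0(\star)=1-b,\qquad \pi_i=\pi b/\gamma,\quad\pi_K=1-\pi-\pi_i ,
\]
with all other $\pi_k$ equal to zero. Here $\pi_K\ge0$ because $b\le\beta$. In every model, $Q(j)=(1-\pi)\gamma$ for $j\in[J]$ and $Q(\star)=\pi(1-b)$. The models therefore share $P_1,\dots,P_K$ and $Q$, so the numbers $e_x=\E f(x)$ do not depend on $i$.

Validity for class $K$ gives $\sum_{j\le J}e_j\le1$, so $e_i\le1/J$ for some $i$. In that model, rejecting $\{i,\star\}$ is feasible and shows that $D^*=1$. The regret is at least $(1-1/J)b$. This proves (2) for $K\ge3$.

For $K=2$, use the same families and the same formulas for $P_1,P_2$ on $\{1,2,o,\star\}$, and put $b=\min\{2/3,\beta\}$. Consider two models, both with $P_0(2)=b/2$ and $P_0(\star)=1-3b/2$. The first has $P_0(1)=b$ and $\pi_1=\pi b/\gamma$. The second has $P_0(o)=b$ and $\pi_1=0$. They have the same $Q$. Comparing with the rejected sets $\{1,\star\}$ and $\{2,\star\}$, respectively, their regrets are at least
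\[
b(1-e_1-e_2/2)\qquad\text{and}\qquad b(1/2-e_2/2-e_o).
\]
Since $P_2(o)=1-2\gamma\ge\gamma$, validity for class $2$ gives $e_1+e_2+e_o\le1$. The two regrets sum to at least $b/2$, so one is at least $\min\{1,\beta\}/6$. This also covers (2) for $K=2$, where $J=1$.

\emph{(b) The test sample.} Let $\X=\{o\}\cup([K]\times[d]\times\{\pm1\})$. Class $k$ has mass $\gamma/d$ at each point $(k,l,\pm1)$, with the rest at $o$. Its rejected sets contain exactly one point from each of these $d$ pairs, together with all points $(k',l,\pm1)$ for $k'\ne k$. This family has VC dimension $d$. Fix the $\pi_k$ arbitrarily. For $\omega\in\{\pm1\}^{K\times d}$, let
\[
P_0(k,l,t)=\frac{1+\varepsilon t\omega_{kl}}{2Kd},\qquad\varepsilon=\frac13\min\Big\{1,\sqrt{\frac{Kd}{m\pi}}\Big\}.
\]
Rejecting the points $(k,l,\omega_{kl})$ shows that $D^*\ge(1+\varepsilon)/2$. Validity gives $\sum_{l,t}\E f(k,l,t)\le d$ for each $k$. With $F_{kl}=f(k,l,1)-f(k,l,-1)$, it follows that
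\[
D(\hat\phi)\le\frac12+\frac\varepsilon{2Kd}\sum_{k,l}\omega_{kl}\E_\omega F_{kl}.
\]
By joint convexity of the Kullback--Leibler divergence, two values of $\omega$ that differ in one entry give laws of the data with
\[
\mathrm{KL}\le\frac{m\pi\varepsilon}{Kd}\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{4m\pi\varepsilon^2}{Kd}\le\frac49 .
\]
By (\ref{eq:tv}), the average of $\omega_{kl}\E_\omega F_{kl}$ over $\omega$ is at most $1/2$. The average regret is therefore at least $\varepsilon/4$.

\emph{(c) The labeled sample and $d$.} Let $\X=\{o\}\cup([d]\times\{\pm1\})$. The rejected sets for every class consist of one point from each pair. Let $P_0$ be uniform on $[d]\times\{\pm1\}$, let $P_2,\dots,P_K$ be point masses at $o$, and take $\pi_K=1-\pi$. For $\omega\in\{\pm1\}^d$, let
\[
P_1(l,t)=\frac{\gamma(1-\varepsilon t\omega_l)}{d(1-\varepsilon)},\qquad\varepsilon=\frac16\min\Big\{1,\sqrt{\frac d{n\gamma}}\Big\},
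\]
with the remaining mass at $o$. Rejecting the points $(l,\omega_l)$ in every class is feasible, so $D^*\ge1/2$. With $F_l=f(l,1)-f(l,-1)$, the inequality $\E P_1f\le\gamma$ rearranges to
\[
D(\hat\phi)\le\frac{1-\varepsilon}2+\frac\varepsilon{2d}\sum_l\omega_l\E_\omega F_l .
\]
Only the sample of class $1$ depends on $\omega$. Changing one entry gives
\[
\mathrm{KL}=\frac{2n\gamma\varepsilon}{d(1-\varepsilon)}\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{16n\gamma\varepsilon^2}d\le\frac49 .
\]
As in (b), the average regret is at least $\varepsilon/4$.

\emph{(d) The labeled sample and $K$.} Let $\X=\{o,1,-1\}$, with rejected sets $\{1\}$ and $\{-1\}$ for every class. Let $P_0$ be uniform on $\{\pm1\}$, and take $\pi_K=1-\pi$. Put $\varepsilon=\min\{1,\sqrt{\log K/(8n\gamma)}\}$. Let $R$ have mass $\gamma$ at each of $\pm1$, with the rest at $o$. For $\omega=\pm1$, obtain $R_\omega$ from $R$ by moving mass $\varepsilon\gamma$ from $o$ to $-\omega$.

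In model $(i,\omega)$, where $i\in[K-1]$, class $i$ has law $R_\omega$ and all other normal classes have law $R$. Rejecting $\omega$ is feasible, so $D^*\ge1/2$. With $F=f(1)-f(-1)$, validity for class $i$ implies
\begin{equation}\label{eq:logK}
(2+\varepsilon)D(\hat\phi)\le1+\frac\varepsilon2\,\omega\,\E_{i,\omega}F .
\end{equation}
Let $\PP_\omega$ be the law of the data averaged over $i$, and let $\PP_\circ$ be the law when all normal classes have law $R$. The test distribution is the same in all cases. We have $\chi^2(R_\omega\|R)=\gamma\varepsilon^2+\gamma^2\varepsilon^2/(1-2\gamma)\le2\gamma\varepsilon^2$. The likelihood ratios for different $i$ are independent under $\PP_\circ$, so
\[
\chi^2(\PP_\omega\|\PP_\circ)\le\frac{e^{2n\gamma\varepsilon^2}-1}{K-1}\le\frac{K^{1/4}-1}{K-1}\le\frac14 .
\]
Thus $\mathrm{TV}(\PP_+,\PP_-)\le1/2$. By (\ref{eq:tv}) and (\ref{eq:logK}), the average detection rate is at most $(1+\varepsilon/4)/(2+\varepsilon)\le1/2-\varepsilon/12$. The average regret is at least $\varepsilon/12$.
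\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:separate}:}
\begin{proof}
Let $M=K+L-1$ and $\X=[M]$. Index the models by sequences $(x_1,\dots,x_K)$ of distinct points, and let $A$ be the set of the other $L-1$ points. Let $P_k$ be uniform on $B_k=A\cup\{x_k\}$, and let $P_0$ be uniform on $\{x_1,\dots,x_K\}$. With $\pi=(K-1)/M$ and $\pi_k=L/(KM)$,
\[
Q(x)=\frac1M\quad(x\in A),\qquad Q(x_k)=\frac{K-1}{KM}+\frac1{KM}=\frac1M .
\]
So $Q$ is uniform in every model. The regions $\C_1=\dots=\C_K=A$ prove (1).

For a class-by-class procedure, the probability that $k\notin\hat\phi(x)$ is a function $h_k(B_k,x)$. Validity says that $L^{-1}\sum_{x\in B_k}h_k(B_k,x)\le\gamma$. An alarm at $x_k$ requires class $k$ to reject it, so
\[
D(\hat\phi)\le\frac1K\sum_{k=1}^Kh_k(B_k,x_k).
\]
Choose the model uniformly at random. Given $B_k$, the point $x_k$ is uniform on $B_k$. Each term in the sum then has mean at most $\gamma$, which proves (2).
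\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:proper}:}
\begin{proof}
Let $N=8K$ and $\X=\{o\}\cup([d]\times[N]^K)$. Every normal class is a point mass at $o$. Let $\HH_k$ consist of the regions
\[
\{o\}\cup\{(l,x):x_k=a_{kl}\},\qquad(a_{k1},\dots,a_{kd})\in[N]^d .
\]
Neither $o$ nor a pair of points with the same $l$ can be shattered, so the VC dimension is at most $d$. Every choice of regions is feasible. We may assume that the procedure never returns $\X$, because replacing it by a member of $\HH_k$ cannot lower the detection rate. The procedure therefore outputs an array $(\hat a_{kl})$.

Put $\varepsilon=\min\{1,\sqrt{Kd\log K/(m\pi)}\}$, and fix $\omega\in[N]^{K\times d}$. Under $P_0$, let $l$ be uniform, and let the coordinates of $x$ be independent given $l$. Coordinate $k$ equals $\omega_{kl}$ with probability $p_-=(1-\varepsilon)/N$, and takes each other value with probability $p_+=(1-p_-)/(N-1)$. If $W_l$ is the number of $k$ with $\hat a_{kl}\ne\omega_{kl}$, then
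\[
D(\hat\phi)=\frac1d\sum_l\E\big[(1-p_-)^{K-W_l}(1-p_+)^{W_l}\big],\qquad D^*=(1-p_-)^K .
\]
We have $p_+-p_-\ge\varepsilon/N$ and $Kp_+\le1/4$. Changing one factor from $1-p_-$ to $1-p_+$ thus lowers the product by at least $3\varepsilon/(4N)$. Consequently,
\begin{equation}\label{eq:proper}
D^*-D(\hat\phi)\ge\frac{3\varepsilon}{4Nd}\sum_{k,l}\PP_\omega(\hat a_{kl}\ne\omega_{kl}).
\end{equation}

Choose $\omega$ uniformly, and condition on all its entries except $\omega_{kl}$. Take as a reference the model in which coordinate $k$ is uniform for that value of $l$. The $\chi^2$ divergence of the perturbed coordinate from the uniform one is $\varepsilon^2/(N-1)$. By $\mathrm{KL}\le\chi^2$ and joint convexity, the law of the data has Kullback--Leibler divergence from the reference at most
\[
\frac{m\pi\varepsilon^2}{d(N-1)}\le\frac14\log N .
\]
This also bounds the mutual information between $\omega_{kl}$ and the data. Since $N\ge16$, Fano's inequality gives
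\[
\PP(\hat a_{kl}\ne\omega_{kl})\ge1-\frac{\frac14\log N+\log2}{\log N}\ge\frac12 .
\]
By (\ref{eq:proper}), the average regret is at least $3\varepsilon K/(8N)=3\varepsilon/64$.
\end{proof}

\end{document}
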